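# Hidden Independences in Lifted Gaussian Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterized Gaussian Bayesian network uses logical variables to give many random variables the same variances and edge weights. This paper asks whether this sharing can force a *hidden independence*: a conditional independence that holds for all parameter values although d-separation in the grounded network does not imply it. We prove three results. (i) Nested models have no hidden independence, for any domain sizes and any evidence. Nested means that no two plates cross and that adjacent vertices have comparable or disjoint sets of logical variables. (ii) Two crossing logical variables suffice to produce a hidden independence. (iii) One observation per parameterized random variable never produces one. With two observations each, and no bound on the number of logical variables, it is undecidable whether a given query is a hidden independence for some domain sizes.

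## 1 Introduction and Related Work

Gaussian Bayesian networks (GBNs) describe linear dependencies among continuous random variables (randvars) [Shachter and Kenley, 1989]. Their graph also tells the modeler which observations matter for a query. For almost all parameters, two randvars are conditionally independent exactly if they are d-separated [Spirtes *et al.*, 2000]. This property, called faithfulness, underlies constraint-based structure learning.

Lifting groups randvars into parameterized randvars (PRVs) by means of logical variables (logvars) [Poole, 2003]. Hartwig and Möller [2020] lift GBNs in which adjacent PRVs share no logvar. Hartwig *et al.* [2021; 2024] admit arbitrary overlaps. In both settings, all groundings of a PRV or an edge use one parameter. Such tied parameters form a null set among those of the grounded network, so the classical guarantee does not apply to them. This paper asks whether the guarantee survives lifting.

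**Example 1** (A hidden independence)**.** *The response $X(P,M)$ of patient $P$ to medicine $M$ depends on a potency $U(M)$ and a sensitivity $R(P)$. The responses influence a rating $V(M)$. The laboratory for medicine $M$ has a bias $W(M)$, which affects its readings $B(P,M)$ of responses and $C(P,M)$ of sensitivities. With three patients, four medicines, and twelve suitable observations, $U(1)$ and $V(2)$ are d-connected but independent for all parameter values. One further patient can make them dependent (Section 4).*

The closest earlier work concerns colored GBNs, in which parameters are tied in an arbitrary pattern [Makam *et al.*, 2021]. Generic faithfulness holds if only variances are tied [Wu and Drton, 2023] or only weights are tied [Boege *et al.*, 2024]. Boege *et al.* also show that tying both can destroy it. These results leave the lifted case open, since a grounding ties both kinds of parameters, but only in the rigid patterns that logvars generate.

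Work on relational d-separation compares lifted graphs with ground graphs [Maier *et al.*, 2013; Lee and Honavar, 2015], whereas we compare the ground graph with the distribution. Crossing plates are a known obstacle to tractable discrete inference [Obermeyer *et al.*, 2019]. Li [2024] proves undecidability for a different independence problem, namely the implications of two propositional network structures.

This paper makes three contributions:

1. Every nested model is generically faithful (Theorem 1). This covers multilevel models of any depth and all overlap-free models.
2. Faithfulness can fail with two logvars (Theorem 2). By Theorem 1, this number is minimal.
3. In any model, one observation per PRV is safe (Theorem 3). With two observations per PRV and sufficiently many logvars, the domain sizes at which independence occurs can encode any Diophantine equation (Theorem 4).

Section 2 fixes the notation. Sections 3 and 4 treat nested and crossing logvars. Section 5 identifies safe evidence, Section 6 proves undecidability, and Section 7 concludes.

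## 2 Preliminaries and Notations

This section defines the models, states the question, and expresses conditional covariances as sums over walks.

### 2.1 Parameterized Gaussian Bayesian Networks

We use the semantics of Hartwig *et al.* [2021].

**Definition 1.** *A* model *is a directed acyclic graph of PRVs. Each PRV $X$ has a set of logvars $\boldsymbol L_X$ and a variance $\lambda_X>0$. Each edge $X\to Z$ has a weight $\beta_{XZ}$. Given finite nonempty domains $D(L)$, the* grounding *has a randvar $X(\boldsymbol a)$ for each $\boldsymbol a\in D(\boldsymbol L_X)=\times_{L\in\boldsymbol L_X}D(L)$. It has an edge $X(\boldsymbol a)\to Z(\boldsymbol b)$ of weight $\beta_{XZ}$ whenever $X\to Z$ and $\boldsymbol a,\boldsymbol b$ agree on $\boldsymbol L_X\cap\boldsymbol L_Z$. Each $X(\boldsymbol a)$ is the weighted sum of its parents plus independent $\mathcal N(0,\lambda_X)$ noise.*

A PRV without logvars is *parameterless*. Means and observed values do not affect conditional covariances. We therefore set them to zero and identify evidence with a set $\boldsymbol E$ of randvars.

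### 2.2 Hidden Independences

A walk in the grounding may repeat vertices and use edges in either direction. It is *active* if its colliders are in $\boldsymbol E$ and all its other visits, including the end points, are outside $\boldsymbol E$. Two randvars are d-connected given $\boldsymbol E$ exactly if an active walk joins them [Koster, 2002]. Otherwise, they are conditionally independent.

For fixed domain sizes, $\operatorname{Cov}(u,v\mid\boldsymbol E)$ is a rational function of the weights and variances. Unless parameter values are specified, "zero" means the zero function.

**Definition 2.** *A triple $(u,v,\boldsymbol E)$ with $u\ne v$ is a* hidden independence *if $u$ and $v$ are d-connected given $\boldsymbol E$ and $\operatorname{Cov}(u,v\mid\boldsymbol E)=0$. A model is* faithful *if it has no hidden independence for any domain sizes.*

There are only countably many groundings and triples. Moreover, Gaussian independence and d-separation between sets are both determined by pairs. So in a faithful model, almost every parameter value makes independence and d-separation coincide in all groundings at once.

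### 2.3 Nested Models

**Definition 3.** *The* plate *of a logvar is the set of PRVs that contain it. Two logvars* cross *if their plates intersect and neither contains the other. A model is* nested *if no two logvars cross and, for every edge $X\to Z$, the sets $\boldsymbol L_X$ and $\boldsymbol L_Z$ are disjoint or one contains the other.*

Models with at most one logvar per PRV are nested. So are overlap-free models, once each PRV is given its own logvar names, which does not change the grounding. A model with two logvars is nested unless they cross.

### 2.4 Expansion into Walks

Fix domain sizes and evidence. Give every randvar $w$ an index $y_w$, and every unobserved randvar a second index $x_w$. Let $\mathbf A$ have rows $y_w$ and columns $x_w$. Its nonzero entries are $1$ at $(y_w,x_w)$ and $-\beta$ at $(y_w,x_{w'})$ for each edge $w'\to w$ of weight $\beta$, whenever these indices exist. With $\boldsymbol\Lambda$ the diagonal matrix of variances, form the usual augmented matrix of least squares and its inverse:

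$$\mathbf H=\begin{bmatrix}\mathbf 0&\mathbf A^T\\ \mathbf A&-\boldsymbol\Lambda\end{bmatrix},\qquad \mathbf G_{\boldsymbol E}=\mathbf H^{-1}. \tag{1}$$

The $xx$-block of $\mathbf G_{\boldsymbol E}$ is $(\mathbf A^T\boldsymbol\Lambda^{-1}\mathbf A)^{-1}$. This is the conditional covariance matrix, and it is positive definite. The $yy$-block is $-\boldsymbol\Lambda^{-1/2}(\mathbf I-\boldsymbol\Pi)\boldsymbol\Lambda^{-1/2}$, where $\boldsymbol\Pi$ is the orthogonal projection onto the column space of $\boldsymbol\Lambda^{-1/2}\mathbf A$. This block is negative semidefinite.

Write $\mathbf H=\mathbf H_0-\mathbf N$, where $\mathbf N$ collects the weights. As a power series in the weights,

$$\mathbf G_{\boldsymbol E}=\sum_{j\ge0}\mathbf H_0^{-1}\left(\mathbf N\mathbf H_0^{-1}\right)^j. \tag{2}$$

For $w\notin\boldsymbol E$, the nonzero entries of $\mathbf H_0^{-1}$ are $\lambda_w$ at $(x_w,x_w)$ and $1$ at $(x_w,y_w)$ and $(y_w,x_w)$. For $w\in\boldsymbol E$, the only one is $-1/\lambda_w$ at $(y_w,y_w)$.

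We call the index sequence of a nonzero term in Eq. (2) a *trace*. Read $x$ as the tail of an edge and $y$ as its head. Then the traces from $x_u$ to $x_v$ are the active walks from $u$ to $v$, and each collider contributes a minus sign. This is a conditional form of the trek rule; see Draisma *et al.* [2013] for related expansions.

A *port* is either the unit vector of an index or a *PRV port*. The PRV ports $x_X$ and $y_X$ are the sums of the unit vectors of all $x$-indices and all $y$-indices of $X$, respectively. We write $\mathbf G_{\boldsymbol E}(p,q)=p^T\mathbf G_{\boldsymbol E}\,q$. Two ports are *linked* if a trace joins their supports.

## 3 Faithfulness of Nested Models

The main result of this section is the following.

**Theorem 1.** *Every nested model is faithful.*

With tied parameters, walks of opposite sign can have the same monomial in Eq. (2). We must in particular rule out that copies of a plate with different evidence cancel each other. We do so by showing that copies with a common pole have the same residue there.

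The proof builds the model step by step and maintains three properties. Fix the domain sizes. Let $\mathbf F=\sum_{\boldsymbol E}n_{\boldsymbol E}\mathbf G_{\boldsymbol E}$ denote a real linear combination over evidence sets, evaluated on PRV ports only.

- **Completeness.** For every $\boldsymbol E$, linked ports $p,q$ have $\mathbf G_{\boldsymbol E}(p,q)\neq0$.
- **Positivity.** If all $n_{\boldsymbol E}$ in the sum are positive and $\mathbf F(p,q)=0$, then $\mathbf G_{\boldsymbol E}(p,q)=0$ for every summand.
- **Rigidity.** If $\sum n_{\boldsymbol E}=0$ and $\mathbf F(p,p)=0$, then $\mathbf F(p,q)=0$ for all PRV ports $q$.

Completeness for all domain sizes implies faithfulness.

### 3.1 Adding an Edge

**Lemma 1.** *Adding an edge $X\to Z$ with $\boldsymbol L_X\cap\boldsymbol L_Z=\emptyset$, without creating a directed cycle, preserves completeness.*

*Proof.* Fix the evidence. Let $\mathbf G$ and $\mathbf G'$ be the old and new matrices, and put $x=x_X$ and $y=y_Z$. The edge grounds to all pairs of randvars of $X$ and $Z$, so it subtracts $\beta(xy^T+yx^T)$ from $\mathbf H$. For ports $p,q$, put

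$$a=\mathbf G(p,x),\quad b=\mathbf G(p,y),\quad c=\mathbf G(x,q),\quad d=\mathbf G(y,q),\quad \sigma=\mathbf G(x,x),\quad \kappa=\mathbf G(y,y).$$

Expanding in the new weight gives

$$\mathbf G'(p,q)=\mathbf G(p,q)+\beta(ad+bc)+\beta^2\big(\kappa ac+\sigma bd+\mathbf G(x,y)(ad+bc)\big)+\cdots.$$

Suppose $\mathbf G'(p,q)=0$. Then $\mathbf G(p,q)$, $ad+bc$, and $\kappa ac+\sigma bd$ vanish. Hence

$$d(\kappa a^2-\sigma b^2)=\kappa a(ad+bc)-b(\kappa ac+\sigma bd)=0.$$

Assume $ad\ne0$. Then $b\neq0$, $x\ne0$, and $\kappa a^2=\sigma b^2$. This is impossible, because $\kappa\le0<\sigma$ at every parameter value by Section 2.4. So $ad=bc=0$. The terms $\kappa ac$ and $\sigma bd$ now have sum and product zero, so both vanish.

Assume also that a trace links $p$ and $q$ in the new model. Cut it at the new edges and apply completeness to the pieces.

- If it uses no new edge, then $\mathbf G(p,q)\ne0$.
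- If its first and last new edges are traversed in the same direction, then $ad\neq0$ or $bc\ne0$.
- If the first is traversed from $x$ to $y$ and the last from $y$ to $x$, then some piece between them links $y$ to $y$, so $\kappa ac\neq0$.
- In the remaining case, $\sigma bd\ne0$ by symmetry.

Each case is a contradiction. ∎

### 3.2 Adding a Parameterless PRV

**Lemma 2.** *If a model has positivity and rigidity, then so does every model obtained by adding a parameterless PRV $g$ together with edges at $g$.*

*Proof.* Call the PRV ports other than $x_g,y_g$ *old*. Let $\mathbf G^0_{\boldsymbol E}$ be the matrix of the old model for $\boldsymbol E\setminus\{g\}$, extended by zero to $x_g$ and $y_g$. Put

$$\lambda=\lambda_g,\qquad h=\sum_{X\to g}\beta_{Xg}\,x_X,\qquad k=\sum_{g\to Z}\beta_{gZ}\,y_Z .$$

We call the $\beta_{Xg}$ in-weights and the $\beta_{gZ}$ out-weights. Define

$$\sigma=\mathbf G^0_{\boldsymbol E}(h,h),\qquad \kappa=\mathbf G^0_{\boldsymbol E}(k,k),\qquad \mu=1-\mathbf G^0_{\boldsymbol E}(h,k)\neq0.$$

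For old $p$, let $h_p=\mathbf G^0_{\boldsymbol E}(p,h)$ and $k_p=\mathbf G^0_{\boldsymbol E}(p,k)$. Let $(h_p,k_p)$ be $(1,0)$ for $p=y_g$ and $(0,1)$ for $p=x_g$. These quantities may depend on $\boldsymbol E$, but none involves $\lambda$.

*Update formula.* The Schur complement of the old block in $\mathbf H$ is $-\lambda-\sigma$ if $g\in\boldsymbol E$. Otherwise, it is $\left[\begin{smallmatrix}-\kappa&\mu\\ \mu&-\lambda-\sigma\end{smallmatrix}\right]$. By block inversion, $\boldsymbol\Gamma_{\boldsymbol E}=\mathbf G_{\boldsymbol E}-\mathbf G^0_{\boldsymbol E}$ satisfies

$$\boldsymbol\Gamma_{\boldsymbol E}(p,q)=\begin{cases}-\dfrac{h_ph_q}{\lambda+\sigma}&\text{if }g\in\boldsymbol E,\\[2ex] \dfrac{(\lambda+\sigma)k_pk_q+\mu(k_ph_q+h_pk_q)+\kappa h_ph_q}{\mu^2-\kappa(\lambda+\sigma)}&\text{if }g\notin\boldsymbol E.\end{cases} \tag{3}$$

Call $\boldsymbol E$ *regular* if $g\notin\boldsymbol E$ and $\kappa=0$. In that case, Eq. (3) is affine in $\lambda$. Call $\boldsymbol E$ *singular* otherwise. In that case, Eq. (3) equals $-\omega_p\omega_q/(\lambda-\pi)$ plus a term free of $\lambda$, where

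$$(\pi,\ \omega_p)=\begin{cases}(-\sigma,\ h_p)&\text{if }g\in\boldsymbol E,\\ (\mu^2/\kappa-\sigma,\ \ h_p+\mu k_p/\kappa)&\text{if }g\notin\boldsymbol E.\end{cases}$$

We group the singular sets into classes by their pole $\pi$ and record three facts.

*(a) The sets in a class have the same $h_p$, $\omega_p$, and $\boldsymbol\Gamma_{\boldsymbol E}(p,q)$. All regular sets have the same $k_p$ and $\mu$.*

View $\pi$ as a polynomial in the in-weights. If $g\in\boldsymbol E$, its parts of degrees $0,1,2$ are $0,0,-\sigma$. Otherwise, they are

$$1/\kappa,\qquad -2(1-\mu)/\kappa,\qquad (1-\mu)^2/\kappa-\sigma .$$

So $\pi$ determines whether $g\in\boldsymbol E$, it determines $\sigma$, and for $g\notin\boldsymbol E$ it determines $\kappa$ and $\mu$.

The coefficient of $\beta_{Xg}^2$ in $\sigma$ is $\mathbf G^0_{\boldsymbol E}(x_X,x_X)$. If $\boldsymbol E$ and $\boldsymbol E'$ have the same $\sigma$, rigidity applied to $\mathbf G^0_{\boldsymbol E}-\mathbf G^0_{\boldsymbol E'}$ shows that their rows $x_X$ agree for every parent $X$ of $g$. Thus $\sigma$ determines all $h_p$. In the same way, $\kappa$ determines all $k_p$, and hence $\mu$. This proves (a).

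*(b) If $\boldsymbol E$ is singular and $\omega_p=0$, then $h_p=0$ and $\boldsymbol\Gamma_{\boldsymbol E}(p,q)=0$ for all $q$.*

This is immediate if $g\in\boldsymbol E$. Otherwise, $p$ is old, since $\omega_{y_g}=1$ and $\omega_{x_g}=\mu/\kappa$. Setting the in-weights to zero in $\omega_p=0$ gives $k_p=0$. Then $h_p=0$ as well, and Eq. (3) vanishes.

*(c) Let $\mathbf F^0=\sum n_{\boldsymbol E}\mathbf G^0_{\boldsymbol E}$. Let $N_\pi$ and $N_{\rm reg}$ be the sums of $n_{\boldsymbol E}$ over the class of $\pi$ and over the regular sets. If $\mathbf F(p,q)=0$, then*

$$\mathbf F^0(p,q)=0,\qquad N_\pi\,\omega_p\omega_q=0\ \text{ for every class},\qquad N_{\rm reg}\,k_pk_q=0. \tag{4}$$

The first equation is trivial unless both ports are old. If they are, set all in-weights and out-weights to zero, which makes Eq. (3) vanish. The other two equations follow from (a) by taking the residue at $\lambda=\pi$ and the coefficient of $\lambda$ in the partial fraction expansion.

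*Positivity.* Let all $n_{\boldsymbol E}>0$ and $\mathbf F(p,q)=0$. By Eq. (4) and positivity of the old model, every $\mathbf G^0_{\boldsymbol E}(p,q)$ vanishes. By Eq. (4) and (b), so does $\boldsymbol\Gamma_{\boldsymbol E}(p,q)$ for singular $\boldsymbol E$.

If regular sets occur, then $k_pk_q=0$, say $k_p=0$. For these sets, $\boldsymbol\Gamma_{\boldsymbol E}(p,q)=h_pk_q/\mu$, so we are done if $k_q=0$. Otherwise, $\sum_{\rm reg}n_{\boldsymbol E}h_p=0$. This excludes $p=y_g$, and $k_p=0$ excludes $p=x_g$. Comparing coefficients of $\beta_{Xg}$ gives $\sum_{\rm reg}n_{\boldsymbol E}\mathbf G^0_{\boldsymbol E}(p,x_X)=0$ for each parent $X$. Positivity of the old model now gives $h_p=0$ for every regular summand.

*Rigidity.* Let $\sum n_{\boldsymbol E}=0$ and $\mathbf F(p,p)=0$. By Eq. (4) and rigidity of the old model, $\mathbf F^0(p,q)=0$ for all $q$. It follows that $\sum n_{\boldsymbol E}h_p=0$: this sum equals $\mathbf F^0(p,h)$ for old $p$, equals $\sum n_{\boldsymbol E}$ for $p=y_g$, and equals $0$ for $p=x_g$.

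Each class has $N_\pi=0$ or $\omega_p=0$. By (a) and (b), it contributes zero both to $\sum n_{\boldsymbol E}h_p$ and to $\sum n_{\boldsymbol E}\boldsymbol\Gamma_{\boldsymbol E}(p,q)$. Only the regular sets remain. Put $\bar h_q=\sum_{\rm reg}n_{\boldsymbol E}h_q$ and $\bar\sigma=\sum_{\rm reg}n_{\boldsymbol E}\sigma$. Then $\bar h_p=0$, and Eq. (3) yields

$$\mu^2\,\mathbf F(p,q)=k_p\big((N_{\rm reg}\lambda+\bar\sigma)k_q+\mu\bar h_q\big). \tag{5}$$

We are done if $k_p=0$. Otherwise, taking $q=p$ gives $N_{\rm reg}=0$ and $\bar\sigma=0$. So the combination $\sum_{\rm reg}n_{\boldsymbol E}\mathbf G^0_{\boldsymbol E}$ has coefficient sum zero and vanishes at $(x_X,x_X)$ for each parent $X$. Rigidity of the old model gives $\bar h_q=0$ for old $q$. Also, $\bar h_{y_g}=N_{\rm reg}=0$ and $\bar h_{x_g}=0$. Hence Eq. (5) vanishes for all $q$. ∎

### 3.3 Assembling the Model

*Proof of Theorem 1.* First assume that the logvar sets at the ends of every edge are comparable. We prove all three properties by induction on the total number of PRVs and logvars. The empty model is trivial, and there are three cases.

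1. *Some PRV $g$ is parameterless.* Apply the hypothesis to the model without $g$. Lemma 2 gives positivity and rigidity. Adding $g$ as an isolated vertex preserves completeness, since it only appends a block of $\mathbf H_0^{-1}$. Adding the edges at $g$ preserves completeness by Lemma 1.

2. *The graph of PRVs is disconnected.* Then every $\mathbf G_{\boldsymbol E}$ is block diagonal, and the properties follow from those of the components.

3. *The graph is connected and no PRV is parameterless.* Take a logvar $L$ with a maximal plate. If $X$ is in this plate and adjacent to $Z$, then $X$ and $Z$ share a logvar. The plate of that logvar meets the plate of $L$ and is therefore contained in it. So $Z$ contains $L$, and by connectedness every PRV does.

   The grounding thus consists of $|D(L)|$ disjoint copies of the grounding of the model with $L$ deleted. Let $\boldsymbol E_i$ be the evidence in copy $i$. On PRV ports, $\mathbf G_{\boldsymbol E}=\sum_i\mathbf G_{\boldsymbol E_i}$, so positivity and rigidity are inherited. Two linked PRV ports are linked in some copy, and completeness and positivity of the smaller model make the sum nonzero. If one of the ports is a unit vector, only one copy contributes, and completeness is inherited directly.

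For a general nested model, delete the edges between PRVs with disjoint logvar sets. The remaining model has completeness by the above. Lemma 1 lets us restore the deleted edges one at a time. ∎

## 4 Two Crossing Logvars

We now verify Example 1. Its PRVs are $U,V,W$ with logvar $M$, $R$ with logvar $P$, and $X,B,C$ with both. Its edges are

$$U\to X\leftarrow R,\qquad X\to V,\qquad X\to B\leftarrow W\to C\leftarrow R .$$

Let $D(M)=\{1,2,3,4\}$. Let $D(P)$ consist of a patient $0$ and two groups $J_1,J_2$ of sizes $n_1,n_2\ge1$. The evidence $\boldsymbol E$ consists of

- $U(2)$, $U(3)$, $U(4)$, $R(0)$, $B(0,1)$, and $B(0,2)$,
- $C(i,1)$, $X(i,3)$, and $X(i,4)$ for $i\in J_1$, and
- $C(i,2)$, $X(i,1)$, and $X(i,2)$ for $i\in J_2$.

**Theorem 2.** *The randvars $u=U(1)$ and $v=V(2)$ are d-connected given $\boldsymbol E$. If $n_1=n_2$, they are conditionally independent for all parameter values. If $n_1\ne n_2$, they are conditionally dependent whenever all weights are nonzero.*

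*Proof.* For $i\in J_1$, the following walk is active:

$$U(1)\to X(0,1)\to B(0,1)\leftarrow W(1)\to C(i,1)\leftarrow R(i)\to X(i,2)\to V(2).$$

The conditional covariance vanishes exactly if $v$ has mean zero given $\boldsymbol E=\boldsymbol 0$ and $u=1$. We compute this mean.

The unobserved ancestors of the evidence, apart from $u$, form two conditionally independent blocks. Block $m\in\{1,2\}$ consists of $W(m)$, $X(0,m)$, and the $R(i)$ with $i\in J_m$. Each such $R(i)$ has exactly two observed children in $X$. So in both blocks, the precision matrix is a star centered at $W(m)$, with entries

$$K_{XX}=\frac1{\lambda_X}+\frac{\beta_{XB}^2}{\lambda_B},\qquad K_{RR}=\frac1{\lambda_R}+\frac{2\beta_{RX}^2}{\lambda_X}+\frac{\beta_{RC}^2}{\lambda_C},$$

$$K_{XW}=\frac{\beta_{XB}\beta_{WB}}{\lambda_B},\qquad K_{RW}=\frac{\beta_{RC}\beta_{WC}}{\lambda_C},\qquad K_{WW}=\frac1{\lambda_W}+\frac{\beta_{WB}^2}{\lambda_B}+n_m\frac{\beta_{WC}^2}{\lambda_C}.$$

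Inverting it shows that $X(0,m)$ and each $R(i)$ in its block have covariance $c(n_m)$, where

$$c(n)=\frac{K_{XW}K_{RW}}{K_{XX}K_{RR}\,(s_0+ns_1)},$$

$$s_0=\frac1{\lambda_W}+\frac{\beta_{WB}^2}{\lambda_B}-\frac{K_{XW}^2}{K_{XX}}>0,\qquad s_1=\frac{\beta_{WC}^2}{\lambda_C}-\frac{K_{RW}^2}{K_{RR}}\ge0 .$$

Put $\alpha=\beta_{UX}/\lambda_X$. In block 1, the value $u=1$ adds the linear term $\alpha X(0,1)$ to the log density. So each $R(i)$ with $i\in J_1$ has mean $\alpha c(n_1)$, and its child $X(i,2)$ has mean $\alpha\beta_{RX}c(n_1)$.

In block 2, $u$ acts through the observed colliders $X(i,1)$. It adds the term $-\alpha\beta_{RX}R(i)$ for each $i\in J_2$. So $X(0,2)$ has mean $-\alpha\beta_{RX}n_2c(n_2)$.

All other parents of $v$ are observed. The mean of $v$ is therefore

$$\alpha\,\beta_{RX}\,\beta_{XV}\,\big(n_1c(n_1)-n_2c(n_2)\big). \tag{6}$$

Both claims follow, since $n/(s_0+ns_1)$ is strictly increasing in $n$. ∎

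If all parameters equal $1$, then Eq. (6) is $\frac{n_1}{12+6n_1}-\frac{n_2}{12+6n_2}$. The case $n_1=n_2=1$ is Example 1. In that grounding, no parameter value yields a distribution faithful to the graph.

## 5 Evidence That Is Safe in Every Model

Even when logvars cross, the form of the evidence can rule out hidden independences. A PRV is *partly observed* if some but not all of its randvars are in $\boldsymbol E$.

**Theorem 3.** *In any model, $(u,v,\boldsymbol E)$ is not a hidden independence if one of the following holds.*

1. *There is a group of permutations of the domains that fixes $v$ and under which the observed randvars of each PRV, if there are any, form one orbit. In particular, this holds if each PRV has at most one observed randvar.*
2. *Each partly observed PRV either has no children or consists of randvars with at most one ancestor each.*

*Proof.* (1) Set all weights to $1$. A *form* is a nonnegative combination of unobserved randvars that is invariant under the group. We show that forms $f_1,f_2$ have nonzero conditional covariance whenever an active walk, possibly of length zero, joins their supports. This suffices: for $f_1$ the sum over the orbit of $u$ and $f_2=v$, the covariance is a positive multiple of $\operatorname{Cov}(u,v\mid\boldsymbol E)$.

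We use induction on the number of PRVs. Let $X$ be a PRV without children, with $N$ observed randvars. Obtain $f_j'$ from $f_j$ by replacing each randvar of $X$ with the sum of its unobserved parents. Obtain $h$ in the same way from the sum of the $N$ observed randvars. These are forms of the model without $X$. Let $\langle\cdot,\cdot\rangle$ denote conditional covariance in that model.

The conditional mean of a form is an invariant linear function of the evidence. We may therefore replace the $N$ observations by their sum. Writing $f_j(w)$ for the coefficient of $w$, we get

$$\operatorname{Cov}(f_1,f_2\mid\boldsymbol E)=\lambda_X\sum_{w\text{ of }X}f_1(w)f_2(w)+\langle f_1',f_2'\rangle-\frac{\langle f_1',h\rangle\langle h,f_2'\rangle}{N\lambda_X+\langle h,h\rangle},$$

where the last term is absent if $N=0$. If this function of $\lambda_X$ vanishes, then so does each term.

If the walk is a single randvar of $X$, the first term is nonzero. Otherwise, remove any end points that belong to $X$. The remaining walk joins the supports of $f_1'$ and $f_2'$ and meets $X$ only in colliders. If it does not meet $X$, the second term is nonzero by induction. If it does, the pieces before the first and after the last such collider make the third term nonzero.

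(2) Consider the shortest active walks from $u$ to $v$. The monomial in the weights of such a walk determines, for each PRV $X$, the number $e_X$ of traversed edges with head in $X$. It also determines the number of colliders in $X$:

- If $X$ is unobserved, there are none.
- If $X$ is fully observed or has no children, there are $(e_X-t)/2$, where $t$ counts how many of $u,v$ belong to $X$.
- If the randvars of $X$ have at most one ancestor, there are none. A collider would be a detour $w\to X(\boldsymbol a)\leftarrow w$ from a parentless $w$, and could be removed.

So shortest walks with the same monomial have the same sign, and the terms of lowest degree in Eq. (2) do not cancel. ∎

Condition 1 covers a parameterless $v$ when the evidence is a product of one fixed instance set per logvar, as in the liftable queries of Hartwig *et al.* [2021]. Condition 2 shows that their running example $E(M)\to D(P,M)\to S(P)$ is faithful, although its logvars cross.

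## 6 Complexity

Lifted reasoning aims at statements that hold for all domain sizes. This section shows that the absence of a hidden independence cannot be decided at that level, even when the query and the finite evidence set stay fixed as the domains grow. Domains are always assumed to contain the constants named in the query and the evidence.

### 6.1 Encoding One Equation

Let $\boldsymbol L$ be a set of logvars whose domains contain a constant $1$, and let $\boldsymbol S,\boldsymbol T\subseteq\boldsymbol L$ be disjoint. Put $n_S=|D(\boldsymbol S)|$ and $n_T=|D(\boldsymbol T)|$, with value $1$ for an empty set. Two further logvars $P,M$ have domains containing $1$ and $2$.

The *gadget* for $(\boldsymbol S,\boldsymbol T)$ has PRVs $A,Z,X$ with logvars $(P,M,\boldsymbol S,\boldsymbol T)$, together with $C(P,M,\boldsymbol S)$, $B(P,M,\boldsymbol T)$, and $R(P)$. It is attached to two childless PRVs $U(M,\boldsymbol L)$ and $V(M)$. The edges are

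$$A\to X\leftarrow Z,\qquad Z\to C\leftarrow R\to B\leftarrow X,\qquad A\to U,\qquad X\to V.$$

For $p=1,2$, we observe $X(p,p,\mathbf 1,\mathbf 1)$, $C(p,p,\mathbf 1)$, and $B(p,3-p,\mathbf 1)$. The query randvars are $u=U(1,\mathbf 1)$ and $v=V(2)$.

**Lemma 3.** *For all domain sizes, $u$ and $v$ are d-connected, and*

$$\operatorname{Cov}(u,v\mid\boldsymbol E)=(n_T-n_S-1)\,\beta_{AU}\,f,$$

*where $f$ is a nonzero rational function that does not involve $\beta_{AU}$.*

*Proof.* An active walk is

$$u\leftarrow A(1,1,\mathbf 1,\mathbf 1)\to X(1,1,\mathbf 1,\mathbf 1)\leftarrow Z(1,1,\mathbf 1,\mathbf 1)\to C(1,1,\mathbf 1)\leftarrow R(1)\to B(1,2,\mathbf 1)\leftarrow X(1,2,\mathbf 1,\mathbf 1)\to v .$$

Let *cell* $(p,m)$ consist of the randvars of $A,Z,X,B,C$ with first arguments $p,m$. Given $\boldsymbol E$, gadget randvars with different $p$ are independent. Given also $R(p)$, different cells with the same $p$ are independent. For $p\notin\{1,2\}$, the randvars of $A$ and $X$ are independent of $R(p)$ and contribute nothing to the covariance.

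Conditional means in cell $(p,m)$ are linear in $R(p)$. Let $a_{pm}$ be the slope for $A(p,m,\mathbf 1,\mathbf 1)$, and let $b_{pm}$ be the slope for $\sum_{\boldsymbol s,\boldsymbol t}X(p,m,\boldsymbol s,\boldsymbol t)$. By symmetry, $\tau=\operatorname{Var}(R(p)\mid\boldsymbol E)$ is the same for $p=1,2$. Hence

$$\operatorname{Cov}(u,v\mid\boldsymbol E)=\beta_{AU}\beta_{XV}\,\tau\,(a_{11}b_{12}+a_{21}b_{22}). \tag{7}$$

We now drop the arguments $p,m$. Let $\nu$ be the prior variance of a randvar of $X$, and put $\xi=\beta_{AX}\lambda_A/\nu$.

In cell $(p,p)$, knowing $R(p)$ and $C(\mathbf 1)=0$ reveals the value $-\beta_{RC}R(p)$ of

$$Y=\beta_{ZC}\sum_{\boldsymbol t}Z(\mathbf 1,\boldsymbol t)+\text{noise}.$$

The slopes are thus proportional to the covariances with $Y$ given $X(\mathbf 1,\mathbf 1)$. Each of the $n_T-1$ randvars $X(\mathbf 1,\boldsymbol t)$ with $\boldsymbol t\ne\mathbf 1$ has covariance $c=\beta_{ZX}\beta_{ZC}\lambda_Z$, and the other randvars of $X$ have covariance $0$. The randvar $A(\mathbf 1,\mathbf 1)$ has covariance $0-\beta_{AX}\lambda_Ac/\nu=-\xi c$. So for one nonzero function $\varphi$,

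$$a_{11}=-\xi\varphi,\qquad b_{22}=(n_T-1)\varphi .$$

In cell $(p,3-p)$, the revealed quantity is $Y'=\beta_{XB}\sum_{\boldsymbol s}X(\boldsymbol s,\mathbf 1)+\text{noise}$. Each of the $n_S$ randvars $X(\boldsymbol s,\mathbf 1)$ has covariance $\beta_{XB}\nu$ with $Y'$, and the other randvars of $X$ have covariance $0$. The randvar $A(\mathbf 1,\mathbf 1)$ has covariance $\xi\beta_{XB}\nu$. So for one nonzero function $\psi$,

$$a_{21}=\xi\psi,\qquad b_{12}=n_S\psi .$$

The bracket in Eq. (7) therefore equals $\xi\varphi\psi\,(n_T-1-n_S)$. ∎

### 6.2 Undecidability

We use the Davis–Putnam–Robinson–Matiyasevich theorem [Matiyasevich, 1993]. It states that every recursively enumerable set of positive integers is the projection of the positive integer zeros of an integer polynomial. Consequently, the existence of such zeros is undecidable.

**Theorem 4.** *For every recursively enumerable set $\mathcal S$ of positive integers, there are a model, a logvar $L$, and a fixed triple $(u,v,\boldsymbol E)$ such that:*

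1. *each PRV has at most two observed randvars,*
2. *$u$ and $v$ are d-connected for all domain sizes, and*
3. *$n\in\mathcal S$ exactly if the triple is a hidden independence for some domain sizes with $|D(L)|=n$.*

*Given a model and a triple satisfying 1 and 2, it is undecidable whether the triple is a hidden independence for some domain sizes.*

*Proof.* All unknowns range over positive integers. Call an equation *basic* if it has the form

$$\prod_{z\in\boldsymbol T}z=\prod_{z\in\boldsymbol S}z+1$$

for disjoint sets $\boldsymbol S,\boldsymbol T$ of unknowns. The successor relation is basic. Two products $m,m'$, each without repeated factors, are equal exactly if a fresh unknown $w$ can satisfy $w=m+1$ and $w=m'+1$. This expresses $x=1$ and $x=x'$. After copying repeated factors, it also expresses multiplication. Addition reduces to successor and multiplication by the equivalence of Robinson [1949]:

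$$x+y=z\iff(xz+1)(yz+1)=z^2(xy+1)+1 .$$

So every polynomial equation can be effectively rewritten as a system of basic equations with auxiliary unknowns.

Introduce one logvar per unknown, and let $\boldsymbol L$ be the set of these logvars. Attach one gadget per equation to the same $U$ and $V$, each with its own PRVs and its own six observations. Properties 1 and 2 hold by construction and Lemma 3.

The gadgets are independent given $\boldsymbol E$, so $\operatorname{Cov}(u,v\mid\boldsymbol E)$ is the sum of their terms from Lemma 3. Each term has a factor $\beta_{AU}$ that occurs in no other term. The sum is thus zero exactly if the domain sizes solve every equation of the system. Property 3 and undecidability follow from the cited theorem. ∎

For instance, there is a model and a query for which a hidden independence is possible exactly when the number of patients is prime.

## 7 Conclusion and Outlook

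Overlapping logvars affect which independences a lifted GBN implies. In nested models, d-separation in the grounding is exact for almost all parameters, although both variances and weights are tied. With crossing logvars, a model can imply further independences that depend on counts of individuals. These need two observations in some PRV, and two per PRV already make their occurrence across domain sizes undecidable.

Two cases remain open. The first consists of models without crossing logvars that contain an edge such as $X(K,L)\to Z(K,L')$, which Definition 3 excludes. The second consists of liftable queries with two parameterized query randvars in models with crossing logvars, which Theorem 3 covers only in part.

## References

[Boege *et al.*, 2024] Tobias Boege, Kaie Kubjas, Pratik Misra, and Liam Solus. Colored Gaussian DAG models. *arXiv:2404.04024*, 2024.

[Draisma *et al.*, 2013] Jan Draisma, Seth Sullivant, and Kelli Talaska. Positivity for Gaussian graphical models. *Advances in Applied Mathematics*, 50(5):661–674, 2013.

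[Hartwig and Möller, 2020] Mattis Hartwig and Ralf Möller. Lifted query answering in Gaussian Bayesian networks. In *Proc. of PGM*, PMLR 138, pages 233–244, 2020.

[Hartwig *et al.*, 2021] Mattis Hartwig, Tanya Braun, and Ralf Möller. Handling overlaps when lifting Gaussian Bayesian networks. In *Proc. of IJCAI*, 2021.

[Hartwig *et al.*, 2024] Mattis Hartwig, Ralf Möller, and Tanya Braun. An extended view on lifting Gaussian Bayesian networks. *Artificial Intelligence*, 2024.

[Koster, 2002] Jan T. A. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 8(6):817–840, 2002.

[Lee and Honavar, 2015] Sanghack Lee and Vasant Honavar. Lifted representation of relational causal models revisited: Implications for reasoning and structure learning. *arXiv:1508.02103*, 2015.

[Li, 2024] Cheuk Ting Li. A pair of Bayesian network structures has undecidable conditional independencies. *arXiv:2405.07107*, 2024.

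[Maier *et al.*, 2013] Marc Maier, Katerina Marazopoulou, and David Jensen. Reasoning about independence in probabilistic models of relational data. *arXiv:1302.4381*, 2013.

[Makam *et al.*, 2021] Visu Makam, Philipp Reichenbach, and Anna Seigal. Symmetries in directed Gaussian graphical models. *arXiv:2108.10058*, 2021.

[Matiyasevich, 1993] Yuri Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[Obermeyer *et al.*, 2019] Fritz Obermeyer, Eli Bingham, Martin Jankowiak, Justin Chiu, Neeraj Pradhan, Alexander Rush, and Noah Goodman. Tensor variable elimination for plated factor graphs. In *Proc. of ICML*, 2019.

[Poole, 2003] David Poole. First-order probabilistic inference. In *Proc. of IJCAI*, pages 985–991, 2003.

[Robinson, 1949] Julia Robinson. Definability and decision problems in arithmetic. *Journal of Symbolic Logic*, 14(2):98–114, 1949.

[Shachter and Kenley, 1989] Ross D. Shachter and C. Robert Kenley. Gaussian influence diagrams. *Management Science*, 35(5):527–550, 1989.

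[Spirtes *et al.*, 2000] Peter Spirtes, Clark Glymour, and Richard Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

[Wu and Drton, 2023] Jun Wu and Mathias Drton. Partial homoscedasticity in causal discovery with linear models. *IEEE Journal on Selected Areas in Information Theory*, 4, 2023.
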